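# A Discrete Riemann Mapping Theorem via the Hidden Convexity of Normalized Conformal Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal energy minimization (CEM) computes a disk parameterization of a triangular mesh by sliding the boundary vertices along the unit circle, in cyclic order, and extending harmonically. The problem is nonconvex and may have no bijective local minimizer. We show that it becomes globally solvable when a chosen interior point is required to map to the origin. We assume that the edge weights are positive, that the interior vertices form a connected graph adjacent to every boundary vertex, and that each boundary vertex has harmonic measure less than $1/2$ from the chosen point. The last condition is necessary for a bijective map to exist. We prove that the normalized problem has exactly one local minimizer up to rotation. This minimizer is global and bijective, and its Gram matrix is the unique solution of a convex program. No fineness or shape regularity of the mesh is needed. A projected gradient method converges to the minimizer from every bijective normalized initial map, and for rational data the minimizer can be approximated in polynomial time. For cotangent weights on shape-regular refinements that satisfy the mesh assumptions, it converges to the Riemann map.

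**Key words.** disk conformal parameterization, conformal energy minimization, discrete Riemann mapping, semidefinite relaxation, nodal domain

**AMS subject classifications.** 05C50, 52C26, 65D18, 90C22, 90C26

## 1. Introduction

A disk conformal parameterization is an angle-preserving homeomorphism from a simply connected surface with boundary onto the unit disk. It supplies coordinates in which texturing, remeshing, and registration become planar problems. The Riemann mapping theorem makes these coordinates canonical: once the preimage of the origin is chosen, the map exists and is unique up to rotation. One would like a discretization to have the same property on the given mesh, so that the computed map does not depend on an initial guess.

Circle packings [5] and vertex scalings [2, 16] have existence and uniqueness theorems of this kind. The finite element approach, which minimizes the conformal energy of piecewise linear maps [12, 17], has one for special polygonal targets such as triangles, where the boundary constraints are linear [1, 8]. For curved targets the constraints are nonconvex, and the theory concerns convergence under refinement [19] or solutions near a smooth solution on a sufficiently fine mesh [9].

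For the disk, Yueh et al. [24] introduced an efficient CEM iteration. Kuo, Lin, Yueh, and Yau [14] reduced the energy to a function of the boundary angles and proved that its gradient tends to zero along a line-search iteration. They also obtained a local minimizer with distinct angles. That result needs an additional hypothesis [14, Assumption 5.3], and it needs the area term to carry a factor $\beta$ above an unspecified threshold, whereas the conformal energy has $\beta=1$. Tan and Zhang [18] later added a penalty that prevents collapse in their experiments. Urschel and Zikatanov [21] studied the best boundary for a spring embedding under a different normalization, and gave approximation guarantees for a class of graphs. To our knowledge, no theorem of uniqueness or global optimality has been available for the disk.

In this paper, we add Riemann's normalization $f(x)=0$ to the problem of [14]. For meshes satisfying Assumption 3.1 and centers $x$ satisfying the necessary condition (3.4), we obtain the following results.

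- For every $\beta>0$, the normalized CEM problem has exactly one local minimizer up to rotation, and it is global and bijective. The problem has an exact convex relaxation, and the optimality gap of any bijective feasible map has an explicit computable bound (Theorem 3.3).
- A projected gradient method converges R-linearly to this minimizer from every bijective feasible initial map (Theorem 6.1). For rational data, the minimizer can be approximated in polynomial time (Theorem 6.2).
- The bijective local minimizers of the original problem of [14] whose images contain the origin in their interior correspond exactly to the local minimizers of a function of two variables (Corollary 5.4).

We also verify that the minimizer approximates the Riemann map when cotangent weights are used on shape-regular refinements (Theorem 7.2).

The proof rests on three observations. First, the area defect of an inscribed polygon surrounding the origin is a convex function of the Gram matrix of its vertices. Second, the normalization can be encoded by a potential at a single vertex, which preserves planarity. Third, the Lagrange multiplier matrix of any stationary point can be deformed to the area form of a convex polygon without changing its signature on the constraint hyperplane.

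Several of the tools are borrowed. The nodal domain argument adapts van der Holst's proof [22] of Colin de Verdière's multiplicity bound [4]; see also [15]. Deforming a matrix while controlling its nullity is a method used by Connelly [6] and Izmestiev [13]. The recentering map is the conformal barycenter of Douady and Earle [7].

Our notation follows [14]. Vectors are bold, and index sets are in typewriter font. Scalar functions act on vectors entrywise, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $X\succeq0$ means that $X$ is symmetric positive semidefinite. The closed unit disk is $\mathbb D$, and $m_a(z)=(z-a)/(1-\bar az)$ for $|a|<1$.

Section 2 recalls the continuous problem, and Section 3 formulates the discrete problem and the main theorem. Section 4 constructs a semidefinite certificate, from which Section 5 deduces existence and uniqueness. Sections 6 and 7 treat computation and accuracy, and Section 8 concludes.

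## 2. Conformal maps and normalized CEMs

Let $\mathcal M$ be a smooth or polyhedral surface homeomorphic to $\mathbb D$, and let $x$ be an interior point. Let $\varphi:\mathcal M\to\mathbb D$ be a Riemann map with $\varphi(x)=0$. For $f:\mathcal M\to\mathbb C$, put $G=f\circ\varphi^{-1}$. The conformal energy is the Dirichlet energy $E_D(f)=\frac12\|\nabla f\|_{L^2}^2$ minus the signed area of the image, that is,

$$E_C(f)=E_D(f)-\int_{\mathbb D}\det DG=2\int_{\mathbb D}|G_{\bar z}|^2. \tag{2.1}$$

Write $G=P+Q$, where $P$ is harmonic with boundary values $\sum_k a_ke^{\mathrm ikt}$ and $Q$ vanishes on $\partial\mathbb D$. Then

$$E_D(f)=\pi\sum_k|k||a_k|^2+\tfrac12\|\nabla Q\|_{L^2}^2,\qquad E_C(f)=2\pi\sum_{k<0}|k||a_k|^2+\tfrac12\|\nabla Q\|_{L^2}^2. \tag{2.2}$$

Suppose that $f$ is harmonic, $f(x)=0$, and $|f|=1$ on $\partial\mathcal M$. Then $a_0=0$ and $\sum|a_k|^2=1$, so $E_D(f)\ge\pi=E_D(\varphi)$. This computation, which underlies Weinstock's inequality [23], also applies to maps into $\mathbb R^N$. Hence raising the dimension of the target does not lower the minimum.

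The argument depends on the coordinate $\varphi$ and on Fourier series, which are not available for a weighted mesh. We shall recover its conclusion from planarity.

## 3. Discrete version of normalized CEMs

Let $\mathcal M$ be a triangular mesh homeomorphic to $\mathbb D$. Its interior vertices are indexed by $\mathtt I$. Its boundary vertices are indexed by $\mathtt B=\{1,\dots,n\}$ in positive cyclic order, and boundary indices are read modulo $n$. Given symmetric edge weights $w_{ij}$, the Laplacian $L$ is defined by $\mathbf z^\top L\mathbf z=\sum w_{ij}(z_i-z_j)^2$, where the sum is over the edges.

**Assumption 3.1.** (i) Every edge weight is positive. (ii) The interior vertices span a connected subgraph, and every boundary vertex has an interior neighbor.

This assumption is in force throughout. Both conditions are also used in [14, Section 3]. The main example is the cotangent weight, which is half the sum of the cotangents of the angles opposite an edge. For these weights, (i) says that interior edges are strictly Delaunay and that the angles opposite boundary edges are acute.

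For $\boldsymbol\theta\in\mathbb R^n$, let $\mathbf f=e^{\mathrm i\boldsymbol\theta}=\mathbf p+\mathrm i\mathbf q$. Let $f_{\boldsymbol\theta}$ be the piecewise linear map with boundary values $\mathbf f$ and interior values $-L_{\mathtt I,\mathtt I}^{-1}L_{\mathtt I,\mathtt B}\mathbf f$. With $\theta_{n+1}=\theta_1+2\pi$, define the *gaps* and the set of ordered partitions by

$$\delta_j=\theta_{j+1}-\theta_j,\qquad \Theta=\{\boldsymbol\theta\in\mathbb R^n\mid \delta_j\ge0\text{ for all }j\}. \tag{3.1}$$

A *rotation* adds a multiple of $\mathbf 1$ to $\boldsymbol\theta$. If all gaps are positive, then $f_{\boldsymbol\theta}$ is a homeomorphism onto the convex polygon with vertices $f_1,\dots,f_n$, by the theorem of Tutte and Floater [20, 10]. For $\beta>0$, the energy of [14, (5.1)] is

$$E(\boldsymbol\theta)=\frac12\mathbf f^{\mathsf H}A\mathbf f-\frac\beta2\sum_{j=1}^n\sin\delta_j,\qquad A=L_{\mathtt B,\mathtt B}-L_{\mathtt I,\mathtt B}^\top L_{\mathtt I,\mathtt I}^{-1}L_{\mathtt I,\mathtt B}. \tag{3.2}$$

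For cotangent weights and $\beta=1$, it equals $E_C(f_{\boldsymbol\theta})$.

### 3.1. The normalization

Fix a point $x\in\mathcal M\setminus\partial\mathcal M$, not necessarily a vertex. The value at $x$ of the discrete harmonic extension of boundary data $\mathbf y$ is $\boldsymbol\omega^\top\mathbf y$, where $\boldsymbol\omega$ is the *discrete harmonic measure* from $x$.

By Assumption 3.1(ii), no interior edge joins two boundary vertices, since such an edge would separate the interior vertices. Thus the smallest simplex containing $x$ has an interior vertex. The strong maximum principle now gives $\omega_j>0$ for all $j$, and clearly $\sum\omega_j=1$.

The *normalized CEM problem* is

$$\min\{E(\boldsymbol\theta)\mid\boldsymbol\theta\in\mathcal K\},\qquad \mathcal K=\{\boldsymbol\theta\in\Theta\mid f_{\boldsymbol\theta}(x)=\boldsymbol\omega^\top\mathbf f=0\}. \tag{3.3}$$

Let $\mathcal N$ be the set of points of $\mathcal K$ whose gaps are all positive. These are the bijective feasible maps. If $\mathcal N\neq\emptyset$, then the strict triangle inequality applied to $\omega_jf_j=-\sum_{k\ne j}\omega_kf_k$ gives

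$$\max_j\omega_j<\tfrac12. \tag{3.4}$$

We call $x$ *admissible* if (3.4) holds. Every mesh has admissible points, for example $f_{\boldsymbol\theta}^{-1}(0)$ for equally spaced angles $\boldsymbol\theta$.

We call $\boldsymbol\theta\in\mathcal K$ *flat* if $\mathbf f$ takes only two values, which are then antipodal. A gap of size at least $\pi$ places all the $f_j$ in a closed half-plane through the origin, and the constraint then forces flatness. Hence all gaps in $\mathcal K$ are at most $\pi$, and they are less than $\pi$ at nonflat points.

Let $\mathcal O\subset\mathbb R^n$ be the open set of those $\boldsymbol\theta$ for which $\sum_{j:f_j=\zeta}\omega_j<1/2$ for every $\zeta\in\partial\mathbb D$. The nonflat points of $\mathcal K$ are exactly the points of $\mathcal K\cap\mathcal O$.

**Lemma 3.2** (cf. [7]). *For $\boldsymbol\theta\in\mathcal O$, there is exactly one $a$ with $|a|<1$ and $\sum\omega_jm_a(f_j)=0$. It depends smoothly on $(\boldsymbol\theta,\boldsymbol\omega)$.*

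*Proof.* The function $\sum\omega_j\log\big(|f_j-a|^2/(1-|a|^2)\big)$ tends to $+\infty$ as $|a|\to1$, because every point of the circle carries mass less than $1/2$. Its $\bar a$-derivative is $-(1-|a|^2)^{-1}\sum\omega_jm_a(f_j)$, so any minimizer is a solution.

After a Möbius transformation, we may assume that $a=0$ is a solution. For $a\ne0$ and $|z|=1$, we have $\operatorname{Re}(\bar a\,m_a(z))\le\operatorname{Re}(\bar az)$, with equality only if $z=\pm a/|a|$. Since $\mathbf f$ takes at least three values, no other solution exists. For the same reason $|\sum\omega_jf_j^2|<1$. Thus the linearization $a\mapsto-a+\bar a\sum\omega_jf_j^2$ is invertible, and the implicit function theorem applies. ∎

With this $a$, define the *recentering map*

$$R(\boldsymbol\theta)=\boldsymbol\theta-2\arg(\mathbf 1-\bar a\mathbf f),\qquad\text{so that}\quad e^{\mathrm iR(\boldsymbol\theta)}=m_a(\mathbf f).$$

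It commutes with rotations and retracts $\Theta\cap\mathcal O$ onto $\mathcal K\cap\mathcal O$. It keeps positive gaps positive, so $\mathcal N\ne\emptyset$ whenever $x$ is admissible.

Let $\boldsymbol\theta\in\mathcal K\cap\mathcal O$ and $Y=[\mathbf p,\mathbf q]$. The derivative of $R$ at $\boldsymbol\theta$ is the projection onto the kernel of $Y^\top\operatorname{diag}(\boldsymbol\omega)$ along the range of $Y$. Therefore the *reduced gradient* is

$$\mathbf r(\boldsymbol\theta):=\nabla(E\circ R)(\boldsymbol\theta)=\nabla E-\operatorname{diag}(\boldsymbol\omega)Y\big(Y^\top\operatorname{diag}(\boldsymbol\omega)Y\big)^{-1}Y^\top\nabla E. \tag{3.5}$$

We call a nonflat $\boldsymbol\theta\in\mathcal K$ *stationary* if

$$\mathbf r(\boldsymbol\theta)^\top(\boldsymbol\theta'-\boldsymbol\theta)\ge0\quad\text{for all }\boldsymbol\theta'\in\Theta.$$

This is the first-order optimality condition for (3.3). Every nonflat local minimizer satisfies it, since such a point locally minimizes $E\circ R$ on $\Theta$.

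For $\boldsymbol\kappa\in\mathbb R^n$, define the cycle Laplacian $T(\boldsymbol\kappa)$ by $\mathbf y^\top T(\boldsymbol\kappa)\mathbf y=\sum\kappa_j(y_{j+1}-y_j)^2$. The derivative of the area term in (3.2) with respect to $\theta_j$ is $\frac\beta2(\cos\delta_j-\cos\delta_{j-1})$. Since $\tan(\delta/2)\sin\delta=1-\cos\delta$, (3.5) can be written, for some $c\in\mathbb C$, as

$$r_j=\operatorname{Im}\Big(\bar f_j\big[(A+T(\boldsymbol\kappa_{\boldsymbol\theta}))\mathbf f-c\,\boldsymbol\omega\big]_j\Big),\qquad \boldsymbol\kappa_{\boldsymbol\theta}=\frac\beta2\tan\frac{\boldsymbol\delta}2\ge\mathbf 0. \tag{3.6}$$

Thus the area term acts as an increase of the boundary edge weights.

Equation (3.6) also shows that $\sum r_j=0$. For $\boldsymbol\theta\in\mathcal N$, we define the *residual* $\boldsymbol\rho(\boldsymbol\theta)\ge\mathbf 0$ by

$$\rho_j=\frac{\sigma_j}{\sin\delta_j},\qquad \sigma_j=\sum_{i=1}^jr_i-\min_{1\le k\le n}\sum_{i=1}^kr_i. \tag{3.7}$$

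Then $\sigma_j-\sigma_{j-1}=r_j$ for all $j$ modulo $n$.

### 3.2. The convex relaxation

Let $\psi(t)=\arccos t-\sqrt{1-t^2}$ on $[-1,1]$. Then $\psi(\cos\delta)=\delta-\sin\delta$ for $0\le\delta\le\pi$. In the open interval,

$$\psi'(\cos\delta)=-\tan\frac\delta2,\qquad \psi''(t)=\frac1{(1+t)\sqrt{1-t^2}}\ge\frac34. \tag{3.8}$$

Consider the convex program

$$\min_{X\in\mathcal X}F(X),\qquad F(X)=\frac12\langle A,X\rangle+\frac\beta2\sum_{j=1}^n\psi(X_{j,j+1})-\beta\pi, \tag{3.9}$$

where

$$\mathcal X=\{X\in\mathbb R^{n\times n}\mid X\succeq0,\ X_{j,j}=1\text{ for all }j,\ X\boldsymbol\omega=\mathbf 0\}.$$

For $\boldsymbol\theta\in\mathcal K$, the Gram matrix $X(\boldsymbol\theta)=\mathbf p\mathbf p^\top+\mathbf q\mathbf q^\top$ lies in $\mathcal X$. Moreover, $F(X(\boldsymbol\theta))=E(\boldsymbol\theta)$, because $\sum\delta_j=2\pi$. The relaxation discards both the dimension of the target and the cyclic order of the vertices. Our main result says that its solution recovers both.

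**Theorem 3.3** (Discrete Riemann mapping theorem). *Suppose that Assumption 3.1 holds, $x$ is admissible, and $\beta>0$. Then there is a point $\boldsymbol\theta^*\in\mathcal N$, with gaps $\boldsymbol\delta^*$, that has the following properties.*

(i) *Up to rotation, $\boldsymbol\theta^*$ is the only stationary point and the only local minimizer of (3.3). It is the global minimizer, and $f_{\boldsymbol\theta^*}$ is a homeomorphism onto a convex polygon inscribed in the unit circle.*

(ii) *The rank-two matrix $X(\boldsymbol\theta^*)$ is the unique solution of (3.9).*

(iii) *For every $\boldsymbol\theta\in\mathcal N$,*

$$\frac{3\beta}{16}\|\cos\boldsymbol\delta-\cos\boldsymbol\delta^*\|^2\le E(\boldsymbol\theta)-E(\boldsymbol\theta^*)\le\frac4{3\beta}\|\boldsymbol\rho(\boldsymbol\theta)\|^2. \tag{3.10}$$

## 4. Nodal domains and a semidefinite certificate

In this section, we study matrices of the form

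$$M=A+T(\boldsymbol\kappa)-\operatorname{diag}(\boldsymbol\lambda),\qquad\boldsymbol\kappa\ge\mathbf 0,\quad\boldsymbol\lambda\in\mathbb R^n. \tag{4.1}$$

We use planarity in two ways.

- (P1) The graph of a mesh has no $K_{3,3}$ minor, even after we add an exterior vertex $\infty$ adjacent to all of $\mathtt B$.
- (P2) If $a,b,a',b'$ are distinct boundary vertices in this cyclic order, then every path from $a$ to $a'$ meets every path from $b$ to $b'$.

We first turn the center into a vertex. Let $\mathbf b$ be the vector of barycentric coordinates of $x$, extended by zero to all vertices. Add a vertex $o$, choose $0<\varepsilon\le\min w_{ij}$, and define $\hat L$ by the quadratic form

$$\mathbf z^\top L\mathbf z+\mathbf z_{\mathtt B}^\top T(\boldsymbol\kappa)\mathbf z_{\mathtt B}+\varepsilon(z_o-\mathbf b^\top\mathbf z)^2.$$

This is a Laplacian with positive weights $\hat w$. The last term lowers $w_{ij}$ by $\varepsilon b_ib_j$, and it joins $o$ to $i$ with weight $\varepsilon b_i$ whenever $b_i>0$. We draw $o$ inside a face containing $x$, so (P1) and (P2) remain valid. The set $\hat{\mathtt I}=\mathtt I\cup\{o\}$ is connected.

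Minimizing over $z_o$ removes the last term. Hence the Schur complement of $\hat L$ on $\mathtt B$ is $A+T(\boldsymbol\kappa)$, and the harmonic extension $H\mathbf y$ of boundary data $\mathbf y$ satisfies $(H\mathbf y)_o=\boldsymbol\omega^\top\mathbf y$.

Let $\mathbf g$ be the Green function, defined by $\mathbf g_{\mathtt B}=\mathbf 0$ and $(\hat L\mathbf g)_{\hat{\mathtt I}}=\mathbf e_o$. It is positive on $\hat{\mathtt I}$. Since $\mathbf g^\top\hat LH\mathbf y=0$ for all $\mathbf y$, we have $(\hat L\mathbf g)_{\mathtt B}=-\boldsymbol\omega$. Thus, for $\mathbf y\perp\boldsymbol\omega$ and $c\in\mathbb R$, the function $\mathbf u=H\mathbf y+c\,\mathbf g$ satisfies

$$\mathbf u_{\mathtt B}=\mathbf y,\qquad u_o=cg_o,\qquad(\hat L\mathbf u)_{\hat{\mathtt I}}=c\,\mathbf e_o,\qquad(\hat L\mathbf u)_{\mathtt B}=(A+T(\boldsymbol\kappa))\mathbf y-c\,\boldsymbol\omega. \tag{4.2}$$

A *nodal domain* of $\mathbf u$ is a connected component of $\{u>0\}$ or of $\{u<0\}$. The next lemma is the reason for normalizing by harmonic measure.

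**Lemma 4.1.** *Let $\mathbf y\perp\boldsymbol\omega$ be nonzero, and let $c\in\mathbb R$. Then every nodal domain of $\mathbf u=H\mathbf y+c\,\mathbf g$ contains a boundary vertex.*

*Proof.* By symmetry, suppose that a positive nodal domain $D$ lies in $\hat{\mathtt I}$. Let $\partial D$ be the set of its neighbors outside $D$, so that $\mathbf u\le0$ on $\partial D$. If $o\notin D$ or $c\le0$, then $\hat L\mathbf u\le0$ on $D$, which contradicts the maximum principle.

Otherwise, $H\mathbf y=\mathbf u-c\,\mathbf g$ is harmonic on $D$, is nonpositive on $\partial D$, and vanishes at $o\in D$. By the strong maximum principle, it vanishes on $D\cup\partial D$. Then $c\,\mathbf g=\mathbf u\le0$ on $\partial D$, so $\partial D\subset\mathtt B$. Assumption 3.1(ii) gives $D=\hat{\mathtt I}$ and $\partial D=\mathtt B$. Hence $\mathbf y=\mathbf 0$, a contradiction. ∎

**Lemma 4.2.** *Suppose that a matrix $M$ of the form (4.1) is positive semidefinite on $\boldsymbol\omega^\perp$. Then the space $\mathcal Z=\{\mathbf y\perp\boldsymbol\omega\mid\mathbf y^\top M\mathbf y=0\}$ has dimension at most two.*

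*Proof.* Extend $\boldsymbol\lambda$ and $\boldsymbol\omega$ by zero to $\hat{\mathtt I}$, and put

$$S=\hat L-\operatorname{diag}(\boldsymbol\lambda)-g_o^{-1}\mathbf e_o\mathbf e_o^\top.$$

Let $\mathbf z$ be a function on the extended graph with $\mathbf z\perp\boldsymbol\omega$, and write $\mathbf z=H\mathbf z_{\mathtt B}+\mathbf v$. Then $z_o=v_o=\mathbf g^\top\hat L\mathbf v$. Since $\mathbf g^\top\hat L\mathbf g=g_o$, the Cauchy–Schwarz inequality gives $z_o^2\le g_o\,\mathbf v^\top\hat L\mathbf v$. Therefore

$$\mathbf z^\top S\mathbf z=\mathbf z_{\mathtt B}^\top M\mathbf z_{\mathtt B}+\mathbf v^\top\hat L\mathbf v-z_o^2/g_o\ge0\qquad\text{for all }\mathbf z\perp\boldsymbol\omega. \tag{4.3}$$

Now let $\mathbf y\in\mathcal Z$ be nonzero. Then $M\mathbf y=c\,\boldsymbol\omega$ for some $c\in\mathbb R$. By (4.2), the function $\mathbf u=H\mathbf y+c\,\mathbf g$ satisfies $S\mathbf u=\mathbf 0$. Since $\mathbf y\perp\boldsymbol\omega$, it takes both signs on $\mathtt B$. We show in three steps that $(y_1,y_2)\ne(0,0)$, which proves the lemma.

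*Step 1. The sets $D_+=\{u>0\}$ and $D_-=\{u<0\}$ are connected.* For a nodal domain $D$, let $\mathbf u^D$ equal $\mathbf u$ on $D$ and zero elsewhere. By Lemma 4.1, $\boldsymbol\omega^\top\mathbf u^D\ne0$. From $S\mathbf u=\mathbf 0$, we obtain

$$(S\mathbf u^D)_i=\sum_{k\notin D}\hat w_{ik}u_k\qquad\text{for }i\in D. \tag{4.4}$$

Suppose that $D_+$ is disconnected. For any two of its components $D,D'$, choose $t\ne0$ so that $\mathbf z=\mathbf u^D-t\mathbf u^{D'}\perp\boldsymbol\omega$. No edge joins $D$ to $D'$. Hence (4.4) gives $\mathbf z^\top S\mathbf z\le0$, with strict inequality if $D$ or $D'$ has a negative neighbor. By (4.3), no positive vertex has a negative neighbor.

It follows that any two distinct nodal domains $D,D'$, of either sign, are nonadjacent. Form $\mathbf z$ from them as before. By (4.4), $S\mathbf z$ vanishes on $D\cup D'$, so $\mathbf z^\top S\mathbf z=0$. By (4.3), $S\mathbf z$ is then a multiple of $\boldsymbol\omega$. It vanishes at a boundary vertex of $D$, so $S\mathbf z=\mathbf 0$. Evaluating this equation at a zero of $\mathbf u$ shows that a zero adjacent to $D$ is also adjacent to $D'$.

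Start at a boundary vertex of $D$ and follow the boundary cycle in both directions until it first leaves $D$. We reach two zeros $a,b$. They are distinct, because the cycle also meets $D'$. There are at least three nodal domains, and each is adjacent to $a$, $b$, and $\infty$. This contradicts (P1). The same argument applies to $D_-$.

*Step 2. Every boundary zero is adjacent to both $D_+$ and $D_-$.* Since $S\mathbf u=\mathbf 0$, a zero of $\mathbf u$ either has neighbors of both signs or has only zero neighbors. Call it *active* in the first case and *inactive* in the second.

Suppose that $j\in\mathtt B$ is inactive, and let $K$ be its component among the inactive zeros. Every neighbor of $K$ outside $K$ is an active zero. Choose $k\in\mathtt B$ with $u_k\ne0$. There are three internally disjoint paths from $j$ to $k$: the two boundary arcs, and a path through the interior, which exists by Assumption 3.1(ii). The first vertices outside $K$ on these paths are three distinct active zeros. Each is adjacent to $K$, $D_+$, and $D_-$, contrary to (P1).

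*Step 3. The values $y_1$ and $y_2$ do not both vanish.* Suppose that they do. Choose boundary vertices $a',b'$ at which $\mathbf u$ has opposite signs, labeled so that $1,2,a',b'$ are in cyclic order. By Steps 1 and 2, we can join $1$ to $a'$ through vertices of one sign, and $2$ to $b'$ through vertices of the other sign. This contradicts (P2). ∎

For $\boldsymbol\theta\in\mathcal N$, define the symmetric matrix $M_0$ by

$$-(M_0\mathbf y)_j=\frac{y_{j+1}-y_j\cos\delta_j}{\sin\delta_j}+\frac{y_{j-1}-y_j\cos\delta_{j-1}}{\sin\delta_{j-1}}. \tag{4.5}$$

It differs from $T(1/\sin\boldsymbol\delta)$ by a diagonal matrix. The next lemma is a form of Minkowski's inequality for mixed areas. We include its short proof.

**Lemma 4.3.** *The kernel of $M_0$ is $\operatorname{span}\{\mathbf p,\mathbf q\}$. For $\mathbf y\perp\boldsymbol\omega$, we have $\mathbf y^\top M_0\mathbf y\ge0$, with equality only if $\mathbf y$ is in this kernel.*

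*Proof.* For $\mathbf y=\mathbf f$, the two terms in (4.5) are $\mathrm if_j$ and $-\mathrm if_j$. A null vector is determined by two consecutive entries. Thus the kernel is $\operatorname{span}\{\mathbf p,\mathbf q\}$ for all gaps in $(0,\pi)$ with sum $2\pi$. These gap vectors form a convex set, so the signature of $M_0$ is the same for all of them. For equal gaps $\delta=2\pi/n$, the eigenvalues are $2(\cos\delta-\cos k\delta)/\sin\delta$ with $0\le k<n$. Hence $M_0$ has exactly one negative eigenvalue.

Since $\boldsymbol\omega^\top\mathbf f=0$, the vectors $\mathrm i\omega_jf_j$ are the successive sides of a convex polygon with outer normals $f_j$. Let $h_j>0$ be the distance from a fixed interior point of this polygon to the line of its $j$th side. For $\mathbf y=\mathbf h$, the right-hand side of (4.5) is the length of that side. Thus $M_0\mathbf h=-\boldsymbol\omega$ and $\mathbf h^\top M_0\mathbf h<0$. So $\boldsymbol\omega^\perp$ is the $M_0$-orthogonal complement of a negative direction, and the claim follows. ∎

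**Theorem 4.4** (Semidefinite certificate). *Let $\boldsymbol\theta\in\mathcal N$, and let $M$ be a matrix of the form (4.1) with $M\mathbf f=c\,\boldsymbol\omega$ for some $c\in\mathbb C$. Then $\mathbf y^\top M\mathbf y\ge0$ for all $\mathbf y\perp\boldsymbol\omega$, with equality exactly on $\operatorname{span}\{\mathbf p,\mathbf q\}$.*

*Proof.* For $s\ge0$, the matrix $M(s)=M+sM_0$ has the form (4.1), and $M(s)\mathbf f=c\,\boldsymbol\omega$. Thus $\mathbf p$ and $\mathbf q$ are $M(s)$-orthogonal to all of $\boldsymbol\omega^\perp$. It suffices to prove that $M$ is positive definite on $\mathcal W=\{\boldsymbol\omega,\mathbf p,\mathbf q\}^\perp$.

By Lemma 4.3, $M(s)$ is positive definite on $\mathcal W$ for large $s$. If $M(0)$ is not, then for some $s\ge0$ the least eigenvalue of the form $M(s)$ on $\mathcal W$ is zero. For this $s$, the form $M(s)$ is positive semidefinite on $\boldsymbol\omega^\perp$ with nullity at least three. This contradicts Lemma 4.2. ∎

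## 5. Existence and uniqueness of the global minimum of CEM

Throughout this section, centers are assumed to be admissible. We first exclude the two kinds of degenerate partitions.

**Lemma 5.1.** *Let $\boldsymbol\theta^\circ\in\mathcal K$ be flat. Then $E(\boldsymbol\theta)<E(\boldsymbol\theta^\circ)$ for all nonflat $\boldsymbol\theta\in\mathcal K$ sufficiently close to $\boldsymbol\theta^\circ$, and such points exist arbitrarily close to $\boldsymbol\theta^\circ$.*

*Proof.* Two gaps of $\boldsymbol\theta^\circ$ equal $\pi$, and the others vanish. Let $\eta>0$ be the sum of the $n-2$ small gaps of $\boldsymbol\theta$. The two large gaps lie in $[\pi-\eta,\pi]$, so $\boldsymbol\theta-\boldsymbol\theta^\circ=O(\eta)$ after a rotation. The Dirichlet term $\frac12\sum A_{j,k}\cos(\theta_j-\theta_k)$ has zero gradient at $\boldsymbol\theta^\circ$, whereas $\sum\sin\delta_j\ge2\eta/\pi$. Hence

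$$E(\boldsymbol\theta)\le E(\boldsymbol\theta^\circ)-\beta\eta/\pi+O(\eta^2).$$

Each of the two clusters of $\boldsymbol\theta^\circ$ has mass $1/2$, so by (3.4) each contains at least two vertices. Split each cluster into two arcs, and form a triangle whose sides are the masses of these arcs and a base slightly shorter than $1/2$. Gluing the two triangles along their bases gives a convex quadrilateral. Assign the directions of its sides to the four arcs. This defines nonflat points of $\mathcal K$ that tend to $\boldsymbol\theta^\circ$ after a rotation. ∎

**Lemma 5.2.** *Every stationary point $\boldsymbol\theta$ lies in $\mathcal N$ and satisfies $\mathbf r(\boldsymbol\theta)=\mathbf 0$.*

*Proof.* Suppose that $a,\dots,b$, with $a\ne b$, is a maximal arc of vertices having the same image. Then $\delta_{a-1},\delta_b\in(0,\pi)$. We can decrease $\theta_a$ or increase $\theta_b$ without leaving $\Theta$, so $r_a\le0\le r_b$.

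After a rotation, $f_a=f_b=1$. Take $c$ from (3.6), construct $\hat L$ with $\boldsymbol\kappa=\boldsymbol\kappa_{\boldsymbol\theta}$, and put $\mathbf u=H\mathbf q+(\operatorname{Im}c)\,\mathbf g$. Then $u_a=u_b=0$, and (3.6) and (4.2) give

$$\sum_k\hat w_{ak}u_k=-r_a\ge0,\qquad\sum_k\hat w_{bk}u_k=-r_b\le0.$$

Since $u_{a-1}<0<u_{b+1}$, the vertex $a$ has a positive neighbor and $b$ has a negative neighbor. By Lemma 4.1, $a$ is joined through positive vertices to a boundary vertex $a'$ with $q_{a'}>0$. Likewise, $b$ is joined through negative vertices to a boundary vertex $b'$ with $q_{b'}<0$. Since $\boldsymbol\theta\in\Theta$, the cyclic order is $a,b,a',b'$, contrary to (P2).

Thus all gaps are positive. Then $\boldsymbol\theta$ is an interior point of $\Theta$, and stationarity gives $\mathbf r=\mathbf 0$. ∎

*Proof of Theorem 3.3.* We first derive a lower bound for $F$ from an arbitrary $\boldsymbol\theta\in\mathcal N$. By (3.7),

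$$\operatorname{Im}\big(\bar f_j[T(\boldsymbol\rho)\mathbf f]_j\big)=\sigma_{j-1}-\sigma_j=-r_j.$$

Together with (3.6), this shows that the numbers

$$\lambda_j=\bar f_j\big[(A+T(\boldsymbol\kappa_{\boldsymbol\theta}+\boldsymbol\rho))\mathbf f-c\,\boldsymbol\omega\big]_j$$

are real. Hence $M=A+T(\boldsymbol\kappa_{\boldsymbol\theta}+\boldsymbol\rho)-\operatorname{diag}(\boldsymbol\lambda)$ has the form (4.1) and satisfies $M\mathbf f=c\,\boldsymbol\omega$. Every $X\in\mathcal X$ has its range in $\boldsymbol\omega^\perp$. Theorem 4.4 therefore gives $\langle M,X\rangle\ge0$, while $\langle M,X(\boldsymbol\theta)\rangle=0$.

Put $\Delta_j=X_{j,j+1}-\cos\delta_j$. The matrices $X$ and $X(\boldsymbol\theta)$ have the same diagonal, so $\frac12\langle T(\boldsymbol\kappa),X-X(\boldsymbol\theta)\rangle=-\boldsymbol\kappa^\top\boldsymbol\Delta$ for every $\boldsymbol\kappa$. Using (3.8), we obtain

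$$\begin{aligned}F(X)-E(\boldsymbol\theta)&\ge\frac12\langle A,X-X(\boldsymbol\theta)\rangle-\boldsymbol\kappa_{\boldsymbol\theta}^\top\boldsymbol\Delta+\frac{3\beta}{16}\|\boldsymbol\Delta\|^2\\&=\frac12\langle M,X\rangle+\boldsymbol\rho^\top\boldsymbol\Delta+\frac{3\beta}{16}\|\boldsymbol\Delta\|^2.\end{aligned} \tag{5.1}$$

The set $\mathcal K$ is nonempty and compact modulo rotation, so (3.3) has a minimizer. By Lemma 5.1, every local minimizer is nonflat and hence stationary.

Let $\boldsymbol\theta^*$ be any stationary point, and let $M^*$ be its matrix. By Lemma 5.2, $\boldsymbol\theta^*\in\mathcal N$ and $\boldsymbol\rho(\boldsymbol\theta^*)=\mathbf 0$. Thus, for all $X\in\mathcal X$,

$$F(X)-E(\boldsymbol\theta^*)\ge\frac12\langle M^*,X\rangle+\frac{3\beta}{16}\sum_j(X_{j,j+1}-\cos\delta_j^*)^2, \tag{5.2}$$

and both terms on the right are nonnegative.

Take $X=X(\boldsymbol\theta)$ with $\boldsymbol\theta\in\mathcal K$ in (5.2). We see that $\boldsymbol\theta^*$ is a global minimizer, and that every global minimizer has the same gaps. This proves (i) and the lower bound in (3.10).

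By (5.2), $X(\boldsymbol\theta^*)$ solves (3.9), and any solution $X$ makes both terms on the right vanish. Theorem 4.4 then gives $X=YZY^\top$, where $Y=[\mathbf p^*,\mathbf q^*]$ and $Z$ is a symmetric $2\times2$ matrix. The leading $2\times2$ blocks of $X$ and $YY^\top$ agree, and the first two rows of $Y$ are linearly independent. Hence $Z=I$, which proves (ii).

Finally, take $X=X(\boldsymbol\theta^*)$ in (5.1). Since

$$\boldsymbol\rho^\top\boldsymbol\Delta+\frac{3\beta}{16}\|\boldsymbol\Delta\|^2\ge-\frac4{3\beta}\|\boldsymbol\rho\|^2,$$

we obtain the upper bound in (3.10). ∎

*Remark 5.3.* For $\beta=0$, the energy is the Dirichlet energy, and (3.9) is a linear semidefinite program. Parts (i) and (ii) remain true if, in addition, no arc of consecutive boundary vertices has mass exactly $1/2$.

Indeed, flat points then do not exist, and Lemma 5.2 and (5.2) are unchanged. A solution of (3.9) has the form $YZY^\top$, and the quadratic form $Z-I$ vanishes at every $f_j^*$. Thus $Z=I$ unless these points lie on two lines through the origin. In that case $n=4$, $f_3^*=-f_1^*$, and $f_4^*=-f_2^*$. This forces $\omega_1+\omega_2=1/2$, which was excluded.

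We now return to the problem of [14], which has no normalization. Let $\Omega$ be the open set of admissible centers. For $x\in\Omega$, let $\boldsymbol\theta_x$ be the minimizer of (3.3) with first angle zero, and put $W(x)=E(\boldsymbol\theta_x)$. The maps $f_{\boldsymbol\theta_x}$ are the discrete counterpart of the Möbius family of Riemann maps.

**Corollary 5.4.** *Let $\beta>0$. The map $x\mapsto\boldsymbol\theta_x$ is continuous on $\Omega$. Suppose that all gaps of $\boldsymbol\theta$ lie in $(0,\pi)$, and put $x=f_{\boldsymbol\theta}^{-1}(0)$.*

(i) *If $\nabla E(\boldsymbol\theta)=\mathbf 0$, then $\boldsymbol\theta$ is a rotation of $\boldsymbol\theta_x$.*

(ii) *The point $\boldsymbol\theta$ is a local minimizer of $E$ on $\Theta$ if and only if it is a rotation of $\boldsymbol\theta_x$ and $x$ is a local minimizer of $W$.*

*Proof.* Let $x_k\to x$ in $\Omega$. By Lemma 3.2, recentering $\boldsymbol\theta_x$ with respect to $x_k$ gives competitors that converge to $\boldsymbol\theta_x$. Hence $\limsup W(x_k)\le W(x)$. Every accumulation point of $\boldsymbol\theta_{x_k}$ is therefore a minimizer for the center $x$, and so equals $\boldsymbol\theta_x$. This proves continuity.

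If the gaps of $\boldsymbol\theta$ lie in $(0,\pi)$, then the origin is interior to the image polygon. Thus $x(\boldsymbol\theta)=f_{\boldsymbol\theta}^{-1}(0)$ is admissible, and (i) follows from Theorem 3.3(i).

If $\boldsymbol\theta$ is a local minimizer, then (i) and continuity show that $x$ is a local minimizer of $W$. Conversely, $x(\boldsymbol\theta')$ depends continuously on $\boldsymbol\theta'$. So if $x$ is a local minimizer of $W$, then $E(\boldsymbol\theta')\ge W(x(\boldsymbol\theta'))\ge W(x)$ for $\boldsymbol\theta'$ near $\boldsymbol\theta_x$. ∎

*Remark 5.5.* Without the normalization, a bijective local minimizer need not exist. Join three congruent isosceles triangles around one interior vertex, with apex angles at most $\pi/6$. Use cotangent weights and $\beta=1$. Then $A=a(3I-\mathbf 1\mathbf 1^\top)$ with $a>\sqrt3/2$, and

$$E=3a-\sqrt{a^2+\tfrac14}\,\sum_{j=1}^3\cos(\delta_j-\gamma),\qquad\gamma=\arctan\frac1{2a}<\frac\pi6.$$

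At a local minimizer with positive gaps, the three values $\sin(\delta_j-\gamma)$ agree, so the three cosines have the same modulus. Varying the gaps along permutations of $(2,-1,-1)$ shows that none of the cosines is negative. Hence all gaps equal $2\pi/3$. But $\cos(2\pi/3-\gamma)<0$, a contradiction.

## 6. Projected gradient method and its convergence

Since (3.3) has only one stationary point up to rotation, it can be solved without forming the matrix $X$. Let $\Pi$ be the Euclidean projection onto the polyhedron $\Theta$. An initial point can be obtained by applying $R$ to any partition with positive gaps.

**Algorithm 6.1** Projected gradient method with recentering

*Input:* A nonflat $\boldsymbol\theta^0\in\mathcal K$. For $k=0,1,2,\dots$, perform the following steps.

1. Compute $\mathbf r^k=\mathbf r(\boldsymbol\theta^k)$ by (3.5).
2. Find the largest $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ for which $\boldsymbol\eta^k=\Pi(\boldsymbol\theta^k-\alpha_k\mathbf r^k)$ lies in $\mathcal O$ and
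$$E(R(\boldsymbol\eta^k))\le E(\boldsymbol\theta^k)-\frac1{2\alpha_k}\|\boldsymbol\eta^k-\boldsymbol\theta^k\|^2.$$
3. Set $\boldsymbol\theta^{k+1}=R(\boldsymbol\eta^k)$.

Once $\boldsymbol\theta^k\in\mathcal N$, the upper bound in (3.10) provides a rigorous stopping test.

**Theorem 6.1** (Convergence theorem). *Under the hypotheses of Theorem 3.3, Algorithm 6.1 is well defined for every nonflat $\boldsymbol\theta^0\in\mathcal K$. The sequence $\boldsymbol\theta^k$ converges R-linearly to a rotation of $\boldsymbol\theta^*$. The constants in the rate may depend on the data and on $\boldsymbol\theta^0$.*

*Proof.* The projection $\boldsymbol\eta=\Pi(\boldsymbol\theta-\alpha\mathbf r)$ satisfies

$$\|\boldsymbol\eta-\boldsymbol\theta\|\le\alpha\|\mathbf r\|,\qquad\mathbf r^\top(\boldsymbol\eta-\boldsymbol\theta)\le-\|\boldsymbol\eta-\boldsymbol\theta\|^2/\alpha.$$

The function $E\circ R$ is smooth on $\mathcal O$. By Taylor's formula, Step 2 therefore accepts all sufficiently small $\alpha$, uniformly on compact subsets of $\mathcal K\cap\mathcal O$.

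All steps commute with rotations, so we first work modulo rotation. The energies are nonincreasing. Hence any accumulation point $\boldsymbol\theta^\circ$ satisfies $E(\boldsymbol\theta^k)\ge E(\boldsymbol\theta^\circ)$ for all $k$, and by Lemma 5.1 it is not flat. Thus the iterates stay in a compact subset of $\mathcal K\cap\mathcal O$, and $\alpha_k\ge\underline\alpha>0$.

Step 2 gives $\boldsymbol\eta^k-\boldsymbol\theta^k\to\mathbf 0$. Consequently, each accumulation point satisfies $\Pi(\boldsymbol\theta-\alpha\mathbf r(\boldsymbol\theta))=\boldsymbol\theta$ for some $\alpha>0$, and so is stationary. By Theorem 3.3, the gaps converge to $\boldsymbol\delta^*$ and $\mathbf r^k\to\mathbf 0$.

For large $k$, the projection is therefore inactive, and $\|\boldsymbol\rho(\boldsymbol\theta^k)\|\le C\|\mathbf r^k\|$. By (3.10), there is a constant $c>0$ such that

$$E(\boldsymbol\theta^k)-E(\boldsymbol\theta^{k+1})\ge\frac{\underline\alpha}2\|\mathbf r^k\|^2\ge c\,\big(E(\boldsymbol\theta^k)-E(\boldsymbol\theta^*)\big).$$

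Hence the energy gap and $\|\mathbf r^k\|$ decay geometrically. Since $\|\boldsymbol\theta^{k+1}-\boldsymbol\theta^k\|\le C\|\mathbf r^k\|$, the sequence itself converges R-linearly. ∎

The relaxation also gives a worst-case complexity bound.

**Theorem 6.2.** *Under the hypotheses of Theorem 3.3, suppose that the weights, $\beta$, and the barycentric coordinates of $x$ are rational. Then $\boldsymbol\delta^*$ can be computed to accuracy $\epsilon$ in time polynomial in the encoding length of the data and in $\log(1/\epsilon)$.*

*Proof.* The quantities $A$, $\boldsymbol\omega$, and $\gamma=1-2\max\omega_j>0$ can be computed exactly in polynomial time. Let $\mathcal C=\{X\succeq0\mid X_{j,j}=1\text{ for all }j\}$. In the coordinates given by the entries above the diagonal, $\mathcal C$ lies between the balls of radii $1/2$ and $n$ about $I$. Membership in $\mathcal C$ can be tested in polynomial time.

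We claim that each $X\in\mathcal C$ is entrywise within $36\nu/\gamma$ of some $X'\in\mathcal X$, where $\nu^2=\boldsymbol\omega^\top X\boldsymbol\omega$. Put $t=12\nu/\gamma$. The claim is trivial unless $0<t<1$. Write $X$ as the Gram matrix of unit vectors $\mathbf v_j$, and let $\bar{\mathbf v}=\sum\omega_j\mathbf v_j$, so that $\|\bar{\mathbf v}\|=\nu$. Define $\ell_j>0$ by

$$\ell_j^2=1-(1-t)\|\mathbf v_j-\bar{\mathbf v}\|^2\in[t(1-\gamma/4),\,t(1+\gamma/4)].$$

Then $\omega_j\ell_j<\sqrt t/2<\sum_{k\ne j}\omega_k\ell_k$. By Lemma 3.2, there are planar unit vectors $\zeta_j$ with $\sum\omega_j\ell_j\zeta_j=0$. The Gram matrix $X'$ of the vectors $(\sqrt{1-t}\,(\mathbf v_j-\bar{\mathbf v}),\,\ell_j\zeta_j)$ lies in $\mathcal X$ and differs from $X$ by at most $3t$ in each entry. This proves the claim.

The ellipsoid method [11, Theorem 4.3.13] approximately minimizes a convex function over a convex body in polynomial time, given an evaluation oracle, a membership oracle, and inner and outer balls. We apply it to $F(X)+\tau\boldsymbol\omega^\top X\boldsymbol\omega$ on $\mathcal C$. To make the objective globally Lipschitz, replace $\psi$ by its tangent line to the left of $-1+\eta$, and by zero to the right of $1$. This changes $\psi$ by $O(\sqrt\eta)$ on $[-1,1]$. After shrinking the output slightly toward $I$, we obtain $X\in\mathcal C$ with

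$$F(X)+\tau\nu^2\le E(\boldsymbol\theta^*)+1/\tau,$$

in time polynomial in the encoding length and in $\log\tau$.

On $\mathcal C$, the function $F$ is bounded and $\frac12$-Hölder continuous. In the following estimates, $\tau\ge1$ and all constants are at most exponential in a polynomial of the encoding length. We have $\nu\le C\tau^{-1/2}$, and hence $F(X')\le E(\boldsymbol\theta^*)+C\tau^{-1/4}$. By (5.2), $|X_{j,j+1}-\cos\delta_j^*|\le C\tau^{-1/8}$. Thus $|\arccos X_{j,j+1}-\delta_j^*|\le C\tau^{-1/16}$, and a value of $\tau$ with polynomially many digits suffices. ∎

## 7. Accuracy of the discrete Riemann map

In this section, the weights are the cotangent weights and $\beta=1$. Let $\varphi$ be a Riemann map of the polyhedral surface $\mathcal M$ with $\varphi(x)=0$. Let $2\pi\mu_j$ be the length of the image under $\varphi$ of the $j$th boundary edge. Put $\Lambda(e)=e\log(2+1/e)$ and $\Lambda(0)=0$. The following estimate needs no shape regularity.

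**Theorem 7.1.** *There is an absolute constant $C$ such that every $\boldsymbol\theta\in\mathcal N$ satisfies*

$$\min_{|\zeta|=1}\|\nabla(f_{\boldsymbol\theta}-\zeta\varphi)\|_{L^2(\mathcal M)}^2\le C\Big(\Lambda(E(\boldsymbol\theta))+\sum_j\mu_j^3\Big). \tag{7.1}$$

*Proof.* Use the notation of Section 2 for $f=f_{\boldsymbol\theta}$, and put $e=E(\boldsymbol\theta)$. We first show that any partition with positive gaps, normalized or not, satisfies

$$|f(x)-a_0|^2\le C\Lambda(e). \tag{7.2}$$

By (2.2), $\|\nabla Q\|_{L^2}^2\le2e$, so we may assume that $e>0$. Put $r=\min\{1/4,\sqrt e\}$. By integration in polar coordinates, there is a circle about $0$ with radius in $[r,2r]$ on which $Q$ oscillates by at most $C\sqrt e$. Integrating along radii from $\partial\mathbb D$ shows that the mean of $Q$ on this circle has modulus at most $C\sqrt{e\log(1/r)}$. Also $|P-a_0|\le8r$ there, since $|a_k|\le1$. As $G$ is a homeomorphism, $G(0)$ lies in the convex hull of the image of the circle. This proves (7.2).

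Now let $\boldsymbol\theta\in\mathcal N$, so that $|a_0|^2\le C\Lambda(e)$. On the $j$th boundary edge, $1-|f|^2\le\delta_j^2/4$. Therefore

$$\eta:=1-\sum_k|a_k|^2\le\frac14\sum_j\mu_j\delta_j^2.$$

By (2.2), $\pi|a_{-1}|^2\le e/2$ and

$$E_D(f)\ge\pi\big(2-2\eta-2|a_0|^2-|a_1|^2-|a_{-1}|^2\big).$$

Choose $\zeta$ with $|\zeta|=1$ and $a_1=|a_1|\zeta$. Using $|a_1|\ge|a_1|^2$, we find

$$\tfrac12\|\nabla(f-\zeta\varphi)\|_{L^2}^2=E_D(f)+\pi-2\pi|a_1|\le3(E_D(f)-\pi)+e+4\pi\eta+4\pi|a_0|^2.$$

Since $\delta-\sin\delta\ge\delta^3/12$ on $[0,\pi]$, we have $3(E_D(f)-\pi)\le3e-\frac18\sum\delta_j^3$. Finally, $\pi\mu_j\delta_j^2-\delta_j^3/8\le C\mu_j^3$, and (7.1) follows. ∎

Let $\alpha_v$ be the total angle of $\mathcal M$ at a vertex $v$. Let $s_0$ be the minimum of $1$, the numbers $2\pi/\alpha_v$ at interior vertices, and the numbers $\pi/\alpha_v$ at boundary vertices.

**Theorem 7.2.** *Fix a polyhedral disk $\mathcal M$ and an interior point $x$. Let $\mathcal M_h$ be subdivisions of $\mathcal M$ with mesh size $h\to0$ and angles bounded away from zero. Suppose that they satisfy Assumption 3.1 with cotangent weights. Then $x$ is admissible for small $h$. For every $0<s<s_0$, the minimizing maps $f_h$ of (3.3) with $\beta=1$ satisfy*

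$$\min_{|\zeta|=1}\|\nabla(f_h-\zeta\varphi)\|_{L^2(\mathcal M)}=O(h^s).$$

*Proof.* Choose $s<s'<s_0$, and define $p\in(1,2)$ by $s'=2-2/p$. Near a vertex, $\varphi$ is a holomorphic function of $\xi^{2\pi/\alpha_v}$ or $\xi^{\pi/\alpha_v}$, where $\xi$ is a flat coordinate on an incident face. At the boundary, this follows by reflection. Elsewhere, $\varphi$ is smooth on each closed face. Thus the maps $\varphi_a=m_a\circ\varphi$ with $|a|\le1/2$ are bounded in $W^{2,p}$ on each face of $\mathcal M$.

On a shape-regular triangle, the nodal interpolant $I_h$ satisfies $\|\nabla(u-I_hu)\|_{L^2}\le Ch^{2-2/p}\|D^2u\|_{L^p}$ [3, Section 3.1]. Summing over the triangles and using (2.1), we get $E_C(I_h\varphi_a)\le Ch^{2s'}$.

Let $f^a$ be the discrete harmonic map with the same boundary values as $I_h\varphi_a$. Its gaps are positive, and $E_C(f^a)\le Ch^{2s'}$. Its boundary values converge to those of $\varphi_a$, uniformly in $a$, and the latter have mean $m_a(0)=-a$ in the coordinate $\varphi$. By (7.2), $|f^a(x)+a|\le1/2$ for small $h$ and all $|a|\le1/2$.

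Brouwer's theorem, applied to $a\mapsto a+f^a(x)$, gives an $a$ with $f^a(x)=0$. Hence $\mathcal N\ne\emptyset$, the point $x$ is admissible, and $E_C(f_h)\le Ch^{2s'}$. Since $W^{2,p}\subset C^{0,s'}$, we also have $\sum\mu_j^3\le\max\mu_j^2\le Ch^{2s'}$. Theorem 7.1 completes the proof. ∎

## 8. Concluding remarks

Under Assumption 3.1, each admissible center determines one discrete conformal map onto an inscribed polygon, up to rotation. This map is bijective, it is the solution of a convex program, and projected gradient descent finds it from any nonflat feasible starting point. These statements hold on the given mesh for every $\beta>0$, including the conformal value $\beta=1$.

The proofs use the positivity of the weights in an essential way, and they do not cover meshes with zero or negative cotangent weights. We have not proved a mesh-independent rate for Algorithm 6.1, nor tested its practical speed. It also remains open whether spherical parameterization has a normalization with an exact convex relaxation. The usual center-of-mass constraint involves every vertex and does not preserve the planarity used in Section 4.

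## References

[1] N. Aigerman and Y. Lipman, *Orbifold Tutte embeddings*, ACM Trans. Graph., 34 (2015), Article 190.

[2] A. I. Bobenko, U. Pinkall, and B. A. Springborn, *Discrete conformal maps and ideal hyperbolic polyhedra*, Geom. Topol., 19 (2015), pp. 2155–2215.

[3] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[4] Y. Colin de Verdière, *Sur un nouvel invariant des graphes et un critère de planarité*, J. Combin. Theory Ser. B, 50 (1990), pp. 11–21.

[5] Y. Colin de Verdière, *Un principe variationnel pour les empilements de cercles*, Invent. Math., 104 (1991), pp. 655–669.

[6] R. Connelly, *Rigidity and energy*, Invent. Math., 66 (1982), pp. 11–33.

[7] A. Douady and C. J. Earle, *Conformally natural extension of homeomorphisms of the circle*, Acta Math., 157 (1986), pp. 23–48.

[8] N. Dym, Y. Lipman, and R. Slutsky, *A linear variational principle for Riemann mappings and discrete conformality*, arXiv:1711.02221, 2017.

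[9] G. Dziuk and J. E. Hutchinson, *The discrete Plateau problem: Convergence results*, Math. Comp., 68 (1999), pp. 519–546.

[10] M. S. Floater, *One-to-one piecewise linear mappings over triangulations*, Math. Comp., 72 (2003), pp. 685–696.

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[12] J. E. Hutchinson, *Computing conformal maps and minimal surfaces*, Proc. Centre Math. Appl. Austral. Nat. Univ., 26 (1991), pp. 140–161.

[13] I. Izmestiev, *The Colin de Verdière number and graphs of polytopes*, Israel J. Math., 178 (2010), pp. 427–444.

[14] Y.-C. Kuo, W.-W. Lin, M.-H. Yueh, and S.-T. Yau, *Convergent conformal energy minimization for the computation of disk parameterizations*, SIAM J. Imaging Sci., 14 (2021), pp. 1790–1815.

[15] L. Lovász and A. Schrijver, *On the null space of a Colin de Verdière matrix*, Ann. Inst. Fourier, 49 (1999), pp. 1017–1026.

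[16] F. Luo, Y. Luo, Z. Rao, and X. Zhao, *Discrete uniformization of polyhedral surfaces*, arXiv:2608.22491, 2026.

[17] U. Pinkall and K. Polthier, *Computing discrete minimal surfaces and their conjugates*, Exp. Math., 2 (1993), pp. 15–36.

[18] Z.-H. Tan and Z. Zhang, *Stable discrete minimization of conformal energy for disk conformal parameterization*, arXiv:2210.09125, 2022.

[19] T. Tsuchiya, *Finite element approximations of conformal mappings*, Numer. Funct. Anal. Optim., 22 (2001), pp. 419–440.

[20] W. T. Tutte, *How to draw a graph*, Proc. London Math. Soc. (3), 13 (1963), pp. 743–767.

[21] J. C. Urschel and L. T. Zikatanov, *Discrete trace theorems and energy minimizing spring embeddings of planar graphs*, arXiv:2001.10928, 2020.

[22] H. van der Holst, *A short proof of the planarity characterization of Colin de Verdière*, J. Combin. Theory Ser. B, 65 (1995), pp. 269–272.

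[23] R. Weinstock, *Inequalities for a classical eigenvalue problem*, J. Rational Mech. Anal., 3 (1954), pp. 745–753.

[24] M.-H. Yueh, W.-W. Lin, C.-T. Wu, and S.-T. Yau, *An efficient energy minimization for conformal parameterizations*, J. Sci. Comput., 73 (2017), pp. 203–227.
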